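# Control of Unknown Drifting PWA Systems: Order-Optimal Limits from Difference-of-Convex Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast an unknown discrete-time Piecewise-Affine (PWA) system and its partition may change before feedback can no longer stabilize it. The plants are unconstrained, have linear growth and have an equilibrium at the origin. We assume that each frozen plant, if it were known, could be made exponentially input-to-state stable by output feedback, with given constants. We construct one deterministic output-feedback controller for all such plants. If the plant is a difference of convex $D$-Lipschitz maps, $D\ge1$, the controller tolerates a drift of order $1/D$ per step, whatever the number of pieces. Without drift, its overshoot is $e^{O(D)}$. For discontinuous plants whose stabilizability is robust to displacements of the switching surfaces, the number of convex pieces replaces $D$. In every fixed dimension, once $D$ and the given constants exceed absolute thresholds, no deterministic controller improves either order, even with exact state measurements. The hidden factors are exponential in the dimension, and this is also unavoidable.

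## I. Introduction

A time-varying Piecewise-Affine (PWA) system evolves according to

$$x(t+1)=f_t(x(t),u(t))+w(t),\qquad y(t)=h_t(x(t))+v(t), \tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, measurement $y\in\mathbb R^p$ and disturbances $w,v$. The map $F_t=(f_t,h_t)$ is affine on each cell of a finite partition into convex polyhedra. When $F_t$ is continuous, each of its coordinates has a Difference-of-Convex (DC) decomposition [2].

Piecewise-quadratic Lyapunov methods [3] and model-reference adaptive designs [4], [5] for these systems use a known partition. Nair and Stürz [1] pointed out that in contact problems the partition is itself uncertain and moves with time. They let the coefficients of a DC decomposition vary in a known polytope and proposed matrix inequalities for finding one policy for the whole polytope. This raises a more basic question. If neither the pieces nor the partition are known, can the system still be stabilized, and how fast may they change?

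Adaptive control offers two kinds of answers. On the positive side, switching controllers stabilize large classes of linear plants [6], [7]. Switching and model-falsification methods also handle finite or compactly parametrized families, including nonlinear ones [8]–[11]. For compact families of linear plants, Miller [12] obtained exponential convolution bounds, and such bounds imply tolerance to slow time variation [13]. Slowly varying nonlinear plants are treated in [14], provided that one of finitely many candidate controllers is stabilizing.

On the negative side, Xie and Guo [15] showed that one controller can stabilize all scalar plants $x^+=g(x)+u+w$ with $L$-Lipschitz $g$ exactly when $L<3/2+\sqrt2$. Liu [16] showed that this threshold tends to $1$ as the dimension grows.

PWA systems with unknown partitions lie between these cases. Even one wall at an unknown distance gives a noncompact family: the functions $\max\{0,x-2^k\}$, $k\in\mathbb Z$, are at mutual distance at least $1/2$ in the norm $\sup_{x\neq0}|g(x)|/|x|$, which is the natural one for global exponential stability.

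In this article, we show that the limits of feedback for these systems are set by the Lipschitz constant $D$ of the two convex parts. We consider unconstrained plants with linear growth and an equilibrium at the origin. Each frozen plant is assumed to be robustly stabilizable at rate $\rho$, with given constants (Assumptions 1 and 2).

1. For each $\lambda\in(\rho,1)$, one output-feedback controller gives a convolution bound with kernel $e^{C(1+D)(1+V)}\lambda^{t-s}$, where $V$ is the total drift of the plant between times $s$ and $t$ (Proposition 1 and Theorem 1). It needs no model, and it knows neither $D$, nor the drift, nor the state dimension. With other complexity measures in place of $D$, the theorem covers discontinuous PWA systems and the polytopic models of [1] with an unknown, drifting polytope.
2. For deterministic state feedback in fixed dimension, the largest tolerable drift per step is $\Theta(1/D)$, and the least worst-case overshoot without drift is $e^{\Theta(D)}$. This holds once $D$ and the given constants exceed absolute thresholds (Theorem 2 and Corollary 1).
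3. Under the same conditions, with $n=m+1$ large, these quantities are $e^{-\Theta(n)}/D$ and $\exp(e^{\Theta(n)}D)$ (Theorem 3 and Corollary 1). For comparison, the cost of controlling an unknown linear system is singly exponential in the dimension [17].

To our knowledge, such matching bounds have not been obtained before. Several ingredients are classical: falsification of controllers [8], zooming quantizers [18], norm estimators [19], and the principle that a bounded monotone quantity can change appreciably at only a few scales [20]. The lower bounds use the escape argument of [15] and the hidden-direction argument for ReLU bandits [21]. The main new step is a search rule that alternates between a memory shared by all scales and a separate memory for each scale. Its cost is linear in $D$ from any memory state, so it needs no forgetting factor tuned to the drift.

Section II fixes notation and Section III states the problem. Section IV bounds how much a PWA model can change across scales. Section V constructs and analyses the controller. Section VI gives an application and the lower bounds.

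## II. Notation

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and distances and Lipschitz constants refer to it. We write $[x]_i$ for the $i$th entry of $x$ and $(a)_+=\max\{a,0\}$. The *DC norm* of a map is the infimum of all $D$ such that each coordinate equals $\gamma_i-\eta_i$ with $\gamma_i,\eta_i$ convex and $D$-Lipschitz. The *variation* of $g:(0,\infty)\to\mathbb R$ is the supremum of $\sum_i|g(r_{i+1})-g(r_i)|$ over finite increasing sequences $(r_i)$. A *controller* is a sequence of maps $u(t)=\pi_t(y(0),\dots,y(t))$. Controllers are deterministic unless stated otherwise.

## III. Problem Formulation

We describe a plant by how far a transition $\zeta=(x,u,x^+,y)$ is from obeying it. A *model* is a function $\psi:\mathbb R^{2n+m+p}\to[0,\infty)$, and a time-varying plant is a sequence of models $\psi_t$. Given signals $x,u,y$, we write

$$\zeta(t)=(x(t),u(t),x(t+1),y(t)),\qquad e(t)=\psi_t(\zeta(t)),$$

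and call $e$ the *residual*. With $F(x,u)=(f(x,u),h(x))$, three types of model are of interest.

- **DC models.** Here $\psi_F(\zeta)=\|(x^+,y)-F(x,u)\|$, where $F$ has finite DC norm. For system (1), $e(t)=\|(w(t),v(t))\|$.
- **Hybrid models.** Here $F$ is PWA with $n_r$ convex cells and may be discontinuous. We take $\psi(\zeta)=\operatorname{dist}(\zeta,\mathcal G)$, where $\mathcal G$ is the closure of the graph of $F$. For system (1), $e(t)\le\|(w(t),v(t))\|$.
- **Polytopic models.** Each coordinate of $F_W$ is a maximum of $\alpha$ affine functions minus a maximum of $\beta$ affine functions. The coefficients $W$ lie in a polytope $\mathcal W$ with $n_V$ vertices, and $\psi=\min_{W\in\mathcal W}\psi_{F_W}$. As in [1], $W(t)$ may jump arbitrarily within $\mathcal W$, and $y$ may include contact forces.

Fix constants $K,M\ge1$ and $\rho\in(0,1)$.

**Assumption 1 (equilibrium and growth).** The model $\psi$ is $K$-Lipschitz, $\psi(0)=0$, and for all $\zeta$,

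$$\|x^+\|\le K\big(\|(x,u)\|+\psi(\zeta)\big),\qquad \|y\|\le K\big(\|x\|+\psi(\zeta)\big).$$

For DC and polytopic models, this holds with $K=L+1$ if the maps are $L$-Lipschitz and vanish at the origin. For hybrid models, it holds with $K=L+1$ if $\|f(x,u)\|\le L\|(x,u)\|$ and $\|h(x)\|\le L\|x\|$.

**Assumption 2 (the frozen plant is stabilizable when known).** There is a controller $\pi$, which may depend on $\psi$, with the following property. For all sequences $x,y$, with $u$ generated from $y$ by $\pi$, and all $t\ge0$,

$$\|x(t)\|\le M\bar e(t),\qquad \|u(t)\|\le M\max\{\bar e(t),\|y(t)\|\}, \tag{2}$$

where

$$\bar e(t)=\max\Big\{\rho^t\|x(0)\|,\ \max_{s<t}\rho^{t-s}\psi(\zeta(s))\Big\}.$$

**Remark 1.** Assumption 2 is exponential input-to-state stability with respect to process and measurement noise. For hybrid models, it includes robustness to displacements of the switching surfaces. The controller $\pi$ may be dynamic and discontinuous, and we never need to know it. We impose no matching, minimum-phase or excitation condition.

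We measure time variation by

$$\Delta(\psi,\psi')=\sup_{\zeta\ne0}\frac{|\psi(\zeta)-\psi'(\zeta)|}{\|\zeta\|},\qquad V(s,t)=\sum_{\tau=s}^{t-1}\Delta(\psi_\tau,\psi_{\tau+1}),$$

and call $\Delta(\psi_t,\psi_{t+1})$ the *drift* at time $t$. For DC models,

$$\Delta(\psi_F,\psi_{F'})\le\sup_{z\ne0}\frac{\|F(z)-F'(z)\|}{\|z\|}. \tag{3}$$

Our aim is one controller, built from $m,p,K,M,\rho$ and a target rate $\lambda\in(\rho,1)$, that tolerates as much drift as possible.

## IV. Scale Variation of Piecewise-Affine Models

For $r>0$, let $\psi^r(\zeta)=\psi(r\zeta)/r$ be the model seen at scale $r$. If $\psi$ satisfies Assumptions 1 and 2, then so does $\psi^r$, with the same constants and the controller $\pi_t(r\,\cdot)/r$. Define the *scale variation*

$$\kappa(\psi)=\sup_{\|\zeta\|\le1}\ \big(\text{variation of } r\mapsto\psi^r(\zeta)\big).$$

A Lipschitz bound does not control $\kappa$, but convexity does.

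**Proposition 1.** *Let $\psi$ satisfy Assumption 1.*

1. *For a DC model of DC norm at most $D$, $\kappa(\psi)\le4(n+p)D$.*
2. *For a hybrid model with $n_r$ cells, $\kappa(\psi)\le2n_r$.*
3. *For a polytopic model, $\kappa(\psi)$ is bounded in terms of $K,n,m,p,\alpha,\beta,n_V$ only.*

*Proof.* Fix $\zeta$ with $\|\zeta\|\le1$ and put $z=(x,u)$.

1) Write $[F]_i=\gamma_i-\eta_i$ with $D'$-Lipschitz convex parts, where $D'>D$. Since $F(0)=0$, we may take $\gamma_i(0)=\eta_i(0)=0$. By convexity, $\gamma_i(rz)/r$ and $\eta_i(rz)/r$ are nondecreasing in $r$, and they lie in $[-D',D']$. Each coordinate of $F(rz)/r$ therefore has variation at most $4D'$. Since $\psi^r(\zeta)=\|(x^+,y)-F(rz)/r\|$, the claim follows by summing over the coordinates and letting $D'\downarrow D$.

2) The set $\mathcal G$ contains the origin and is a union of $n_r$ closed convex sets $\mathcal G_i$. Hence, with $s=1/r$,

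$$\psi^r(\zeta)=\min_i\ \min\{1,\ s\operatorname{dist}(\zeta/s,\mathcal G_i)\}.$$

The function $s\mapsto s\operatorname{dist}(\zeta/s,\mathcal G_i)$ is the perspective of a convex function, so it is convex. Its truncation at $1$ takes values in $[0,1]$ and has at most two monotone branches, so its variation is at most $2$. The variation of a minimum is at most the sum of the variations.

3) By the Tarski–Seidenberg theorem, the condition $\psi^r(\zeta)>a$ is semialgebraic in $r,a,\zeta$ and the vertices of $\mathcal W$. The fibres of a semialgebraic set under a coordinate projection have a uniformly bounded number of connected components [22, Ch. 3]. Thus $\{r>0:\psi^r(\zeta)>a\}$ is a union of at most $q$ intervals, where $q$ depends only on $n,m,p,\alpha,\beta,n_V$. Its indicator function has variation at most $2q$. Integrating these indicators over $a\in[0,K]$ recovers $\psi^r(\zeta)$, so $\kappa(\psi)\le2Kq$. ∎

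A model with bounded scale variation is nearly scale invariant on each of a bounded number of ranges of scales.

**Lemma 1.** *Let $\psi$ be $K$-Lipschitz with $\kappa(\psi)\le\kappa$, and let $R,\delta>0$. Then $(0,\infty)$ can be partitioned into at most*

$$J=1+\frac{3R\kappa}{\delta}\left\lceil\frac{3KR}{\delta}\right\rceil^{2n+m+p} \tag{4}$$

*intervals such that $|\psi^r(\zeta)-\psi^{r'}(\zeta)|\le\delta$ whenever $r,r'$ lie in the same interval and $\|\zeta\|\le R$.*

*Proof.* Choose a $\delta/(3K)$-net $\mathcal N$ of the ball of radius $R$ with $\lceil3KR/\delta\rceil^{2n+m+p}$ points. Since $\psi^r(\zeta)=R\psi^{rR}(\zeta/R)$, the variation of $r\mapsto\psi^r(\zeta)$ is at most $R\kappa$ at each net point. Let $\Phi(r)$ be the sum over $\mathcal N$ of these variations, restricted to $(0,r]$. Then $\Phi$ is nondecreasing, with values in $[0,|\mathcal N|R\kappa]$.

The level sets of $\lfloor3\Phi/\delta\rfloor$ form at most $J$ intervals. For $r,r'$ in one of them, $|\psi^r-\psi^{r'}|\le\delta/3$ on $\mathcal N$. Both functions are $K$-Lipschitz, so they differ by at most $\delta$ on the ball. ∎

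The endpoints of these intervals can lie anywhere, and the controller will not know them.

## V. Synthesis of a Stabilizing Policy

We first reduce the control problem at one scale to a choice among finitely many strategies. We then define a controller that searches among them, and finally bound the cost of the search.

### A. Finite Strategies at One Scale

Fix $\lambda\in(\rho,1)$. Choose an integer $N\ge1$ large enough that $6K^2M^3\rho^N\le\lambda^N/2$, and set

$$\mu=6K^2M^3\rho^N,\qquad \delta=\frac{\rho^N}{4K},\qquad U=2KM^2,\qquad R=U(2K)^N. \tag{5}$$

The *score* of $N$ consecutive inputs and measurements is

$$S(u,y)=2MK\max_{0\le s<N}\rho^{N-s}\|(u(s),y(s))\|.$$

The controller can compute the score, and the next lemma relates it to the unmeasured state. Whenever Assumption 2 is applied to finite sequences, we extend them arbitrarily.

**Lemma 2.** *Let $\psi$ satisfy Assumptions 1 and 2. Then all signals $x,u,y$ satisfy*

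$$\|x(N)\|\le\max\Big\{M\rho^N\|x(0)\|,\ 2M\max_{s<N}\psi(\zeta(s)),\ S(u,y)\Big\}.$$

*Proof.* Apply (2) to $x\equiv0$, $y\equiv0$. Since $\psi(0)=0$, induction on $t$ shows that $\pi$ maps zero measurements to zero inputs. Now apply (2) to the given sequence $x$ together with zero measurements. The residual of this pair is

$$\psi(x(s),0,x(s+1),0)\le\psi(\zeta(s))+K\|(u(s),y(s))\|.$$

Bounding this sum by twice its larger term gives the claim. ∎

Choose $\delta$-nets $\mathcal U\subset[-U,U]^m$ and $\mathcal Y\subset[-R,R]^p$ with $\lceil U/\delta\rceil^m$ and $\lceil R/\delta\rceil^p$ points. Let $q_{\mathcal U}$ and $q_{\mathcal Y}$ be nearest-point maps onto them. A *strategy* $\sigma$ assigns an element of $\mathcal U$ to every sequence $(\hat y_0,\dots,\hat y_s)$ in $\mathcal Y$ with $0\le s<N$.

**Lemma 3.** *Let $\psi$ satisfy Assumptions 1 and 2. There is a strategy $\sigma$ such that $S(u,y)\le\mu$ whenever $\|x(0)\|\le1$ and, for all $s<N$,*

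$$u(s)=\sigma\big(q_{\mathcal Y}(y(0)),\dots,q_{\mathcal Y}(y(s))\big),\qquad \psi(\zeta(s))\le3\delta.$$

*Proof.* Let $\sigma(\hat y_0,\dots,\hat y_s)=q_{\mathcal U}(\pi_s(\hat y_0,\dots,\hat y_s))$. For the given signals, put

$$\hat y_s=q_{\mathcal Y}(y(s)),\qquad u'(s)=\pi_s(\hat y_0,\dots,\hat y_s),\qquad e'(s)=\psi(x(s),u'(s),x(s+1),\hat y_s).$$

We show by induction that $e'(s)\le\rho^N$ for $s<N$. Suppose this holds before time $s$. Applying (2) to the sequences $x,\hat y$ gives $\|x(s)\|\le M\rho^s$. By Assumption 1, $\|y(s)\|\le KM\rho^s+3K\delta\le R$. Hence $\|\hat y_s-y(s)\|\le\delta$, and both $\|y(s)\|$ and $\|\hat y_s\|$ are at most $2KM\rho^s$.

The second inequality in (2) now gives $\|u'(s)\|\le U\rho^s$. Therefore $\|u(s)-u'(s)\|\le\delta$ and $e'(s)\le3\delta+K\delta\le\rho^N$, which completes the induction.

These estimates also give $\|(u(s),y(s))\|\le3KM^2\rho^s$. Thus $S(u,y)\le6K^2M^3\rho^N=\mu$. ∎

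### B. Control Policy

A *record* is a sequence $(\hat y_0,\hat u_0,\dots,\hat y_{N-1},\hat u_{N-1})\in(\mathcal Y\times\mathcal U)^N$. There are $Q=(|\mathcal U||\mathcal Y|)^N$ records. A strategy $\sigma$ *agrees* with a record if $\hat u_s=\sigma(\hat y_0,\dots,\hat y_s)$ for all $s$.

A *list* is a set of records such that some strategy agrees with none of them. The list *proposes* the first such strategy in a fixed ordering. To *update* a list with a record, add the record. If no strategy then remains to be proposed, empty the list.

**Lemma 4.** *Suppose a list is updated several times in succession, each time with a record that agrees with the strategy currently proposed. If one fixed strategy agrees with none of these records, then there are fewer than $2Q$ updates, whatever the initial list.*

*Proof.* Each update adds a record that is not already in the list. Every strategy agrees with some record, so a list never holds all $Q$ records. The list is therefore emptied within $Q$ updates. From then on the fixed strategy remains available, so the list is never emptied again. Fewer than $Q$ further updates are possible. ∎

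The controller stores one *shared* list, one *local* list for each level $k\in\mathbb Z$, a switch with positions "shared" and "local", and a zoom

$$r_j\in\mathcal R=\{0\}\cup\{\mu^{-k}:k\in\mathbb Z\}.$$

Initially $r_0=0$, all lists are empty and the switch is at "shared". Only finitely many lists are nonempty at any time. Round $j$ consists of the times $jN,\dots,jN+N-1$ and proceeds as follows.

1. If $r_j=0$, apply $u=0$. If $r_j=\mu^{-k}$, select the shared list or the local list of level $k$, according to the switch. Run its proposed strategy on $\hat y_s=q_{\mathcal Y}(y(jN+s)/r_j)$ and apply $u(jN+s)=r_j\hat u_s$.
2. Compute the score $S_j$ of the round. Let $r_{j+1}$ be the least element of $\mathcal R$ that is at least $\max\{\mu r_j,S_j\}$.
3. If $r_j>0$ and $S_j>\mu r_j$, the round *fails*. In that case, update the selected list with the record of the round and flip the switch.

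The shared list carries what has been learned across a long range of scales. The local lists prevent endless relearning when the state repeatedly crosses from one range to another.

### C. Closed-Loop Stability

In this subsection, every $\psi_t$ satisfies Assumptions 1 and 2 and $\kappa(\psi_t)\le\kappa$. The signals $x,y$ are arbitrary, and $u$ is generated by the controller. Let

$$Z_j=\max\{\|x(jN)\|,r_j\},\qquad E_j=\max_{jN\le t<(j+1)N}e(t).$$

During round $j$ we have $\|u(t)\|\le Ur_j$. Assumption 1 and induction on $s$ give, for $0\le s<N$,

$$\|(x(jN+s),u(jN+s))\|\le U(2K)^s\max\Big\{Z_j,\max_{jN\le\tau<jN+s}e(\tau)\Big\}. \tag{6}$$

Let $b$ be the least integer with $G:=\mu^{-b}\ge2MKR/\mu$. One more use of Assumption 1, followed by the zoom update, gives

$$\|\zeta(t)\|\le R\max\{Z_j,E_j\}\ \text{ in round } j,\qquad Z_{j+1}\le G\max\{Z_j,E_j\}. \tag{7}$$

Call round $j$ *quiet* if $E_j\le\delta Z_j$. Call it *close to* $\psi$ if $\Delta(\psi_t,\psi)\le\delta/R$ throughout the round. With $J$ from (4), define

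$$\Lambda=\lceil4Q\log_2(G/\mu)\rceil,\qquad P=(G/\mu)^{17Qb\Lambda J}.$$

**Lemma 5.** *Let $\psi$ satisfy Assumptions 1 and 2 and $\kappa(\psi)\le\kappa$. Suppose that rounds $i,\dots,i+\ell-1$ are quiet and close to $\psi$. Then, whatever the lists and the switch at the start of round $i$,*

$$Z_{i+\ell}\le P\lambda^{N\ell}Z_i.$$

*Proof.* In each of these rounds $j$, (7) gives

$$\|\zeta(t)\|\le RZ_j,\qquad \psi(\zeta(t))\le2\delta Z_j,\qquad Z_{j+1}\le GZ_j. \tag{8}$$

We have $M\rho^N\le\mu$, $4M\delta\le\mu$ and $S_j\le r_{j+1}$. Lemma 2 therefore yields

$$Z_{j+1}\le\max\{\mu Z_j,r_{j+1}\}. \tag{9}$$

*Step 1: the state contracts until the zoom captures it.* If $Z_{j+1}>r_{j+1}$, then (9) gives $Z_{j+1}\le\mu Z_j$. The lemma is thus immediate unless $Z_j=r_j$ for some $j\in[i,i+\ell]$. Let $j_0$ be the first such index. Using (8) for the last step,

$$Z_{j_0}\le(G/\mu)\,\mu^{j_0-i}Z_i.$$

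By (9) and $r_{j+1}\ge\mu r_j$, the equality $Z_j=r_j$ persists up to $j=i+\ell$. If $r_{j_0}=0$, then $Z_{i+\ell}=0$ by (8).

Otherwise write $r_j=\mu^{-k_j}$, and consider only rounds $j_0,\dots,i+\ell-1$ from now on. In each of them $-1\le k_{j+1}-k_j\le b$, and the difference is $-1$ unless the round fails. If $n_F$ of these rounds fail, then

$$Z_{i+\ell}\le(G/\mu)^{1+n_F}\mu^\ell Z_i. \tag{10}$$

*Step 2: each range of scales has a strategy that cannot fail.* For each interval $I$ of Lemma 1, choose $r_I\in I$ and let $\sigma_I$ be the strategy that Lemma 3 provides for $\psi^{r_I}$.

Suppose $r_j\in I$ and $\sigma_I$ agrees with the record of round $j$. Divide the signals of that round by $r_j=Z_j$. The initial state then has norm at most $1$. By (8) and Lemma 1,

$$\psi^{r_I}(\zeta(t)/r_j)\le\psi^{r_j}(\zeta(t)/r_j)+\delta\le3\delta.$$

Lemma 3 gives $S_j\le\mu r_j$. Hence $\sigma_I$ agrees with no record of a failed round whose zoom lies in $I$. Lemma 4 now has two consequences:

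- (a) Each local list is updated fewer than $2Q$ times.
- (b) Among any $2Q$ successive updates of the shared list, two occur at zooms in different intervals.

*Step 3: counting failures.* The intervals divide the levels $k\in\mathbb Z$ into at most $J$ sets of consecutive integers. Call the largest element of such a set, when it exists, a *boundary*. There are at most $J$ boundaries.

Split the failed rounds, in order, into groups of $4Q$, leaving fewer than $4Q$ over. The switch flips exactly at failures. Each group therefore contains $2Q$ successive updates of the shared list and $2Q$ updates of local lists. By (b), a boundary lies between the smallest and largest levels of the group, inclusive.

Call a group *short* if it spans at most $\Lambda$ rounds from its first failure to its last. The spans are disjoint, so at most $\ell/\Lambda$ groups are not short.

The level changes by at most $b$ per round, so all levels of a short group are within $b\Lambda$ of a boundary. There are at most $3b\Lambda J$ such levels in total. By (a), their local lists receive at most $2Q\cdot3b\Lambda J$ updates. Each short group uses $2Q$ of these updates, so there are at most $3b\Lambda J$ short groups. Consequently,

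$$n_F\le4Q\,(1+3b\Lambda J+\ell/\Lambda)\le16Qb\Lambda J+4Q\ell/\Lambda.$$

By the choice of $\Lambda$, $(G/\mu)^{4Q\ell/\Lambda}\le2^\ell$. Substituting into (10) and using $2\mu\le\lambda^N$ proves the lemma. ∎

We can now prove the main result.

**Theorem 1.** *Fix $m,p$, constants $K,M\ge1$ and rates $0<\rho<\lambda<1$. The controller of Section V-B depends only on these data and has the following property. Let $(\psi_t)$ be any sequence of models, of any state dimension $n$, each satisfying Assumptions 1 and 2 and $\kappa(\psi_t)\le\kappa$. Then every closed-loop trajectory satisfies, for all $t\ge0$,*

$$\|(x(t),u(t))\|\le\max\Big\{\Gamma(0,t)\lambda^t\|x(0)\|,\ \max_{s<t}\Gamma(s,t)\lambda^{t-s}e(s)\Big\}, \tag{11}$$

*where*

$$\Gamma(s,t)=\exp\big(C(1+\kappa)(1+V(s,t))\big),\qquad C=e^{c(n+m+p)},$$

*and $c$ depends only on $K,M,\rho,\lambda$.*

*In particular, the closed loop is exponentially input-to-state stable if $V(s,t)\le V_0+\nu(t-s)$ for all $s\le t$, where $V_0<\infty$ and*

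$$\nu<\frac{\ln(1/\lambda)}{C(1+\kappa)}. \tag{12}$$

*Proof.* Let $t$ belong to round $j$. Let $i\le j$ be the least index such that rounds $i,\dots,j-1$ are all quiet.

Divide these rounds into blocks as follows. A block that starts at round $a$ takes as many consecutive rounds close to $\psi_{aN}$ as possible, which may be none. If this does not exhaust the rounds, it also takes the next one, and a new block starts after it.

The extra round is quiet, so it multiplies $Z$ by at most $G\le P\lambda^N$. Together with Lemma 5, this shows that a block of $\ell$ rounds multiplies $Z$ by at most $P^2\lambda^{N\ell}$. By the triangle inequality, a block with an extra round contains total drift greater than $\delta/R$. There are thus at most $1+RV(iN,jN)/\delta$ blocks, and

$$Z_j\le P^{\,2+2RV(iN,jN)/\delta}\,\lambda^{N(j-i)}Z_i. \tag{13}$$

If $i=0$, then $Z_i=\|x(0)\|$ and $Nj>t-N$. If $i>0$, then round $i-1$ contains a time $s$ with $e(s)=E_{i-1}>\delta Z_{i-1}$. In that case (7) gives $Z_i\le Ge(s)/\delta$. Moreover, $N(j-i)>t-s-2N$ and $V(iN,jN)\le V(s,t)$.

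Combining these facts with (6) and (13) proves (11) with $\Gamma(s,t)$ replaced by

$$RG\,\delta^{-1}\lambda^{-2N}P^{\,2+2RV(s,t)/\delta}.$$

The numbers $N,\mu,\delta,U,R,b,G$ depend only on $K,M,\rho,\lambda$. With those fixed, $Q$ and $\Lambda$ are $e^{O(m+p)}$, and $J\le e^{O(n+m+p)}(1+\kappa)$. Hence $\ln P\le e^{O(n+m+p)}(1+\kappa)$, which gives the stated form of $\Gamma$.

Under (12), the kernel $\Gamma(s,t)\lambda^{t-s}$ is at most a constant times $(\lambda e^{C(1+\kappa)\nu})^{t-s}$, and the base is less than $1$. ∎

**Remark 2.** For a time-invariant model, (11) implies Assumption 2 with rate $\lambda$ and a larger $M$. A stabilizability assumption of this form is therefore necessary, and the rate $\lambda$ can be taken arbitrarily close to the rate available with a known model. Also, (12) restricts only the average drift. Since $\Delta\le K$ under Assumption 1, it permits arbitrary changes of the plant separated by a dwell time of order $1+\kappa$.

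## VI. Examples and Lower Bounds

We first apply Theorem 1 to a contact problem, and then give two families of plants which show that its orders cannot be improved.

### A. Inverted Pendulum among Moving Walls

Consider the pendulum model of [1] without constraints, and allow any finite number of soft walls:

$$x^+=Ax+B\Big(u-l\sum_ik_i\,(l[x]_1-d_i)_+\Big),\qquad y=x.$$

Here $(A,B)$ is controllable and $l$ is the length of the pendulum. The distances $d_i>0$ are arbitrary, and the stiffnesses $k_i\ge0$ satisfy $\sum_ik_i\le\bar k$.

The wall torque is convex and $l^2\bar k$-Lipschitz, so $K$ and $D$ are bounded independently of the number and positions of the walls. If the walls were known, one could cancel their torque, evaluated at $y$, and add a linear deadbeat feedback. The closed loop would be a nilpotent linear system driven by a term of size $O(e)$. Thus Assumption 2 also holds with uniform constants.

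By (3), changing $(k_i,d_i)$ to $(k_i',d_i')$ causes drift at most

$$\|B\|l^2\sum_i\big(|k_i-k_i'|+k_i|\ln(d_i/d_i')|\big).$$

Theorem 1 gives one controller for all such walls, provided this quantity is small enough on average. It needs no force sensor and no bounds on the distances.

### B. A Scalar Plant with Moving Cells

For the rest of the article, fix $K\ge18$, $M\ge650$ and $\rho\in[1/2,1)$. Let $\mathcal P_{n,m}(D,\nu)$ be the class of sequences of continuous PWA plants with $h(x)=x$ and DC norm at most $D$, whose DC models satisfy Assumptions 1 and 2 and have drift at most $\nu$ at every step. The trajectories in Theorems 2 and 3 have no disturbances.

**Theorem 2.** *For every integer $H\ge1$ and every deterministic controller, there is a plant $x^+=g_t(x)+u$ in $\mathcal P_{1,1}(48H,8/H)$ for which $x(0)=1$ gives $|x(t)|\ge8^t$ for all $t$. There is also a plant in $\mathcal P_{1,1}(48H,0)$ for which $x(0)=1$ gives $|x(H)|\ge8^H$. Both have at most $16H$ cells at each time.*

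*Proof.* Define

$$\varphi(r)=2(r-\tfrac12)_++(r-3)_+-2(r-1)_+-(r-2)_+,\qquad \varphi_k(x)=2^{k+3}\varphi(|x|/2^k).$$

The function $\varphi_k$ is $16$-Lipschitz, has DC norm at most $24$, and satisfies $0\le\varphi_k(x)\le8|x|$. It equals $2^{k+3}$ for $2^k\le|x|\le2^{k+1}$. The supports of $\varphi_k$ and $\varphi_{k'}$ are disjoint when $|k-k'|\ge3$.

We construct the trajectory first. Start from $x(0)=1$. Given $x(0),\dots,x(t)$, let $u(t)$ be the input chosen by the controller. Let $\varepsilon_t=1$ if $u(t)\ge0$ and $\varepsilon_t=-1$ otherwise. Put

$$k_t=\lfloor\log_2|x(t)|\rfloor,\qquad x(t+1)=\varepsilon_t2^{k_t+3}+u(t).$$

Then $k_{t+1}\ge k_t+3$, so $|x(t)|\ge8^t$. Now define

$$g_t=\sum_{s\ge0}\big(1-|t-s|/H\big)_+\,\varepsilon_s\varphi_{k_s}. \tag{14}$$

The supports are disjoint, so $g_t(x(t))=\varepsilon_t2^{k_t+3}$. Thus the constructed sequence is the closed-loop trajectory of this plant. Disjointness also shows that $g_t$ is $16$-Lipschitz and that the drift is at most $8/H$. At most $2H-1$ terms of (14) are nonzero, so the plant has DC norm at most $48H$ and at most $16H$ cells.

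Assumption 1 holds with $K=18$. For a frozen plant $g$, the feedback $u=-g(y)$ gives $|u(t)|\le16|y(t)|$ and $|x(t+1)|\le17e(t)$. Hence Assumption 2 holds with $M=34$.

For the time-invariant statement, take $g=\sum_{s<H}\varepsilon_s\varphi_{k_s}$. ∎

If $g_t$ were known, the state could be sent to zero in one step at any drift. The limitation is due entirely to not knowing the plant.

**Remark 3.** The same plants show that the orders in $n_r$ for hybrid models are optimal. Their graphs satisfy $\operatorname{dist}(\cdot,\mathcal G)\le\psi_F\le18\operatorname{dist}(\cdot,\mathcal G)$, so the hybrid models satisfy Assumption 2 with $M=612$. A point of $\mathcal G$ nearest to $\zeta$ has norm at most $2\|\zeta\|$, so their drift is at most $16/H$.

**Remark 4.** Randomization does not improve these orders if bounds on the mean are required. Fix a horizon $t$ and keep only the terms $s<t$ in (14). Index these plants by $(\varepsilon_0,\dots,\varepsilon_{t-1},k_1,\dots,k_t)$, where $k_0=0$ and $k_{s+1}\ge k_s+3$. The weights $2^{t-k_t}$ sum to one over all indices. For each realization of a randomized controller, some index gives $|x(t)|\ge2^{k_t}$. Averaging shows that some plant has $\mathbb E|x(t)|\ge2^t$. The same argument applies to the time-invariant plants with $t=H$. We make no claim about almost-sure convergence.

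### C. A Plant with Hidden Stabilizing Directions

In the next example, the state can be sent to zero by steering it in a particular direction. That direction is unknown and depends on the size of the state.

**Theorem 3.** *Let $m\ge6$ and $T=\lceil e^{m/8}\rceil-2$. For every integer $H\ge1$ and every deterministic controller, there is a plant in $\mathcal P_{m+1,m}(74H,4/(HT))$ and an initial state of norm $1$ for which $\|x(t)\|\ge2^t$ for all $t$. There is also a plant in $\mathcal P_{m+1,m}(74H,0)$ for which that initial state gives $\|x(HT)\|\ge2^{HT}$.*

*Proof.* Write $x=(\xi_0,\xi)\in\mathbb R\times\mathbb R^m$ and consider plants of the form

$$\xi_0^+=g(x),\qquad \xi^+=u.$$

Run the controller from $x(0)=(1,0)$ on the auxiliary plant $g(x)=2\|x\|$. The resulting trajectory satisfies $\|x(t+1)\|\ge2\|x(t)\|$. We will build stabilizable plants that produce this same trajectory.

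*Step 1: directions that the controller misses.* For $\theta$ uniform on $\{-1,1\}^m$, Hoeffding's inequality gives

$$\Pr\big(\theta^\top\xi(t)>m\|x(t)\|/2\big)\le e^{-m/8}.$$

Since $(T+1)e^{-m/8}<1$, for each $k\ge0$ there is $\theta_k\in\{-1,1\}^m$ with

$$\theta_k^\top\xi(t)\le m\|x(t)\|/2\qquad\text{for } kT\le t\le(k+1)T. \tag{15}$$

Put $a_k=\|x(kT)\|$ for $k\ge0$. For $k<0$, put $a_k=2^k$ and $\theta_k=\theta_0$. Then $a_{k+1}\ge2a_k$ for all $k\in\mathbb Z$.

*Step 2: building blocks.* For $\theta\in\{-1,1\}^m$ and $0\le a<a'\le\infty$, define

$$\eta_{a,a'}(x)=\max\{2a,\ 2\|x\|,\ 6\|x\|-4a'\},\qquad \omega_{\theta,a,a'}(x)=\big(4\theta^\top\xi/m-\eta_{a,a'}(x)\big)_+,$$

omitting the last entry of the maximum when $a'=\infty$. The function $\omega=\omega_{\theta,a,a'}$ has the following properties.

- It is $10$-Lipschitz, has DC norm at most $6$, and satisfies $0\le\omega(x)\le2\|x\|$.
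- It equals $2\|x\|$ at $x=r(1,\theta)$ whenever $a\le r\le a'$.
- It vanishes if $\theta^\top\xi\le m\|x\|/2$, if $\|x\|\le a/2$, or if $\|x\|\ge2a'$.

By the last property and (15), each $\omega_k:=\omega_{\theta_k,a_k,a_{k+1}}$ vanishes on the whole trajectory.

For $i\ge0$, put $k^-=(i-1)H-1$ and $k^+=(i+1)H+1$, and let

$$\bar\omega_i=\max\Big\{\omega_{\theta_0,0,a_{k^-}},\ \max_{k^-\le k<k^+}\omega_k,\ \omega_{\theta_0,a_{k^+},\infty}\Big\}.$$

This maximum has $2H+4\le6H$ terms, and their ranges $[a,a']$ cover $[0,\infty)$. If $|t-iHT|\le HT$, then $2a_{k^-}\le\|x(t)\|\le a_{k^+}/2$, and hence $\bar\omega_i(x(t))=0$.

*Step 3: the plant.* Define

$$\chi_i(t)=\min\Big\{1,\ 2\Big(1-\Big|\frac t{HT}-i\Big|\Big)_+\Big\},\qquad g_t(x)=2\|x\|-\max_{i\ge0}\chi_i(t)\bar\omega_i(x).$$

Then $g_t(x(t))=2\|x(t)\|$, so this plant reproduces the auxiliary trajectory. Each weight changes by at most $2/(HT)$ per step, so the drift is at most $4/(HT)$.

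At each time, at most two weights are nonzero. A maximum of functions $\gamma_j-\eta_j$ can be written as

$$\max_j\Big(\gamma_j+\sum_{j'\ne j}\eta_{j'}\Big)-\sum_j\eta_j.$$

Here there are at most $12H$ such functions, so the DC norm of the plant is at most $72H+2\le74H$. The function $g_t$ is $12$-Lipschitz and $0\le g_t(x)\le2\|x\|$, which gives Assumption 1.

*Step 4: stabilizability.* Freeze $g=g_\tau$. One weight $\chi_i(\tau)$ equals $1$. Hence for every $r\ge0$ there is $\theta(r)\in\{-1,1\}^m$ with $g(r(1,\theta(r)))=0$. Use the feedback

$$u=\hat r\,\theta(\hat r),\qquad \hat r=g(y),$$

which satisfies $\|u\|\le2\|y\|$. On any trajectory of this frozen loop with residual $e$, the state $x(t+1)$ lies within $13e(t)$ of the zero $\hat r(1,\theta(\hat r))$ of $g$. Thus $g(x(t+1))\le156e(t)$. We also have $\|x(t+1)\|\le g(x(t))+13e(t)$. It follows that

$$\|x(1)\|\le2\|x(0)\|+13e(0),\qquad \|x(t+2)\|\le156e(t)+13e(t+1).$$

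Since $\rho\ge1/2$, Assumption 2 holds with $M=650$.

For the time-invariant statement, take $g=2\|x\|-\bar\omega_0$. It has the same properties and reproduces the auxiliary trajectory up to time $HT$. ∎

### D. The Resulting Limits

Let $\nu^*_{n,m}(D)$ be the supremum of all $\nu$ for which one deterministic controller achieves $x(t)\to0$ for every plant in $\mathcal P_{n,m}(D,\nu)$ and every initial state. Let $\Gamma^*_{n,m}(D)$ be the infimum, over deterministic controllers, of the supremum of $\|x(t)\|/\|x(0)\|$ over plants in $\mathcal P_{n,m}(D,0)$, initial states $x(0)\ne0$ and times $t$. Both definitions refer to trajectories without disturbances.

**Corollary 1.** *Let $K\ge18$, $M\ge650$ and $\rho\in[1/2,1)$. There is a constant $c'$, depending only on $K,M,\rho$, such that for all $n,m\ge1$ and $D\ge74$,*

$$\frac{e^{-c'(n+m)}}{D}\le\nu^*_{n,m}(D)\le\frac{768}{D},\qquad \frac D{47}\le\ln\Gamma^*_{n,m}(D)\le e^{c'(n+m)}D.$$

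*If $n>m\ge6$, then in addition*

$$\nu^*_{n,m}(D)\le\frac{1776\,e^{-m/8}}{D},\qquad \ln\Gamma^*_{n,m}(D)\ge\frac{e^{m/8}D}{641}.$$

*Proof.* The bounds containing $c'$ follow from Theorem 1 with $\lambda=(1+\rho)/2$ and $p=n$, since $\kappa\le8nD$ by Proposition 1.

For the other bounds, pad the plants of Theorems 2 and 3 with unused inputs and with states obeying $[x^+]_i=0$. This preserves both assumptions. Apply Theorem 2 with $H=\lfloor D/48\rfloor\ge D/96$. Apply Theorem 3 with $H=\lfloor D/74\rfloor\ge D/148$, using $T\ge e^{m/8}/3$. ∎

## VII. Conclusion

We constructed one output-feedback controller for unconstrained PWA systems with unknown, slowly drifting pieces and partitions. It requires only that the frozen plants have linear growth and be robustly stabilizable at the origin, with given constants. In fixed dimension and in the parameter range of Corollary 1, the drift that deterministic feedback can tolerate is of order $1/D$, and the logarithm of the unavoidable overshoot is of order $D$. The controller attains both orders without knowing $D$.

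The construction is an exhaustive search with very large constants, and Theorem 3 shows that a doubly exponential overshoot cannot be avoided in this generality. Two questions remain open: the exact constants in these limits, and which structural assumptions on the contacts allow an efficient controller with the same dependence on $D$.
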